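# A Fourth-Power Law for Joint Compression and Delay–Doppler Estimation of Gaussian Baseband Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors observe about $N$ samples of a white Gaussian baseband signal, with correlation coefficient $\rho$, $0<|\rho|<1$. Each sends one message to a fusion center, which must identify the relative time-delay and Doppler shift on a grid of $M$ cells. We let the sides of the grid grow as sublinear powers of $N$, and determine to first order how many bits the first sensor needs when the second may send $N^{o(1)}$ bits. The answer is $|\rho|^{-2}\log_2M$ if the spread factor $M/N$ is polynomially small, and $|\rho|^{-4}\log_2M$ if it is polynomially large. Both limits are attained by extremum encoding at the two sensors, with $O(\log M)$ bits from the second. For equal budgets, the same expressions hold up to a universal constant. The fourth power disappears if the fusion center holds the second signal uncompressed. The converse covers all encoders and rests on a new strong data-processing inequality.

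**Index Terms:** Time-delay estimation, Doppler shift, distributed estimation, extremum encoding, strong data-processing inequality.

## 1. Introduction

A moving emitter can be located from the time-delay and Doppler shift between its signals at two receivers. The classical estimator maximizes their cross-ambiguity function [1], and so needs both waveforms in one place. For a network of inexpensive sensors, the basic question is how few bits can replace these waveforms.

Weiss, Kochman and Wornell [2], building on a correlation estimator of Hadar and Shayevitz [3], showed that a delay can be recovered from the index of one sensor's largest sample. They extended this *extremum encoding* to baseband signals with an unknown phase in [4], derived its error exponent, and named joint delay–Doppler estimation as a next step. Their motivating scenario is a collection of communication-limited sensors reporting to a central unit. Their analysis, however, gives the decoder one signal uncompressed, and it concerns one particular scheme.

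Subsequent work applies extremum encoding to detection [5], [6]. For a fusion center that receives only compressed signals, Cramér–Rao bounds under Gaussian test-channel models of compression appear in [7]. Compression for delay and Doppler estimation based on Fisher information is studied in [8]. These works do not bound the performance of arbitrary encoders.

The standard tool for such a bound is the Gaussian strong data-processing inequality: $k$ bits about one signal carry at most $|\rho|^2k$ bits about the other [9], [10]. The information shared by two separately compressed sources is studied in [11], without an unknown transformation between them. To our knowledge, no earlier converse captures the additional cost of an unknown delay and Doppler shift.

Our contributions are as follows.

- *The bit cost of delay–Doppler estimation.* For the model of Section 2, with a subpolynomial budget at the second sensor, we find the first sensor's cost to first order at every signal-to-noise ratio (SNR). It jumps by the factor $1+1/\mathsf{SNR}$ between the underspread and overspread regimes.
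- *A fourth-power data-processing inequality.* Suppose one of two correlated Gaussian vectors undergoes a rotation unknown to the encoders. If the rotation is sufficiently mixing relative to the message lengths, the constant $|\rho|^2$ improves to $|\rho|^4$, even for an observer who is told the rotation. The new constant is optimal.
- *A matching scheme.* Each sensor sends the index of one maximum, computed from linear features in the underspread regime and from samples of its own ambiguity function in the overspread regime.

## 2. Problem Formulation

We add a Doppler shift to the normalized model of [4]. Let $x[n],z[n]$ be independent white $\mathcal{CN}(0,1)$ processes. The observations are

$$
\begin{aligned}
&x[n], &&0\le n<N, &&\text{(sensor 1)}\\
&y[n]=\rho\,e^{\jmath2\pi fn/N}x[n-d]+\bar\rho\,z[n], &&-d_m\le n<N+d_m. &&\text{(sensor 2)}
\end{aligned}\tag{1}
$$

Here:

- $\rho=|\rho|e^{\jmath\theta}$, where $0<|\rho|<1$ is fixed and $\theta$ is unknown. We write $\bar\rho=\sqrt{1-|\rho|^2}$ and $\mathsf{SNR}=|\rho|^2/\bar\rho^2$.
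- $H=(d,f)$ is independent of $x,z$ and uniform over the integer pairs with $|d|\le d_m$ and $|f|\le f_m$.

Let $L=2d_m+1$, $Q=2f_m+1$ and $M=LQ$. As $N\to\infty$, we assume

$$
L=N^{\alpha+o(1)},\qquad Q=N^{\beta+o(1)},\qquad \alpha,\beta\in[0,1),\quad \alpha+\beta\notin\{0,1\}. \tag{2}
$$

The ratio $M/N$ is the delay spread in seconds times the Doppler spread in hertz, that is, the classical *spread factor* [12]. We call the problem *underspread* if $\alpha+\beta<1$ and *overspread* if $\alpha+\beta>1$, and define

$$
\eta\triangleq\begin{cases}|\rho|^2,&\text{underspread},\\ |\rho|^4,&\text{overspread}.\end{cases}
$$

Sensor 1 sends a $k_1$-bit message $U$ and sensor 2 sends a $k_2$-bit message $V$, each based on its own observation. Shared randomness is allowed. The fusion center outputs $\widehat H(U,V)$, and the error probability is $\epsilon=\mathbb P(\widehat H\ne H)$.

Information is measured in nats, and $K_i=k_i\ln2$. We write $|\cdot|$ for the Euclidean norm, and "w.h.p." for "with probability tending to one."

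## 3. A Joint Compression-Estimation Scheme

Fix $\lambda>0$ and let $m=\lceil\lambda^{-1}\ln M\rceil$. Let $T=\lfloor N^\gamma\rfloor$, where $\alpha<\gamma<1-\beta$ in the underspread regime and $\alpha<\gamma<1$ in the overspread regime. Draw independently and uniformly:

- positions $n_i,n_i'\in\{0,\dots,N-T\}$ and frequencies $\omega_i\in[0,2\pi)$, for $1\le i\le m$;
- unit vectors $c_1,\dots,c_{2^{k_1}}$ and $c'_1,\dots,c'_{2^{k_2}}$ in $\mathbb C^m$.

This design is known to all parties.

**Feature extraction.** Sensor 1 computes $\xi\in\mathbb C^m$ by

$$
\xi_i=\frac1{\sqrt T}\sum_{n=0}^{T-1}e^{-\jmath\omega_in}\times
\begin{cases}x[n_i+n],&\text{underspread},\\ x[n_i+n]\,x^*[n_i'+n],&\text{overspread}.\end{cases}\tag{3}
$$

Sensor 2 computes $\zeta\in\mathbb C^m$ from $y$ by the same formula.

**Extremum encoding.** The messages are

$$
U=\arg\max_j|\langle c_j,\xi\rangle|,\qquad V=\arg\max_j|\langle c'_j,\zeta\rangle|.
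$$

**Estimation.** For $h=(d,f)$, let $\Phi_h=\operatorname{diag}(e^{\jmath\phi_i(h)})$, where

$$
\phi_i(h)=2\pi f(n_i-n_i')/N-\omega_id
$$

and $n_i'$ is replaced by $0$ in the underspread regime. The fusion center outputs

$$
\widehat H=\arg\max_h|\langle\Phi_hc_U,c'_V\rangle|. \tag{4}
$$

Multiplying $y$ by a constant phase changes no decision. Hence the error probability of each fixed design does not depend on $\theta$.

### 3.1. An Ambiguity-Function Interpretation

A delay and a Doppler shift commute up to the phase $2\pi fd/N$. In the underspread regime this phase is negligible, and windowed sinusoids are approximate common eigenvectors [13]. Reading a shift from the phases of a few Fourier coefficients is also the idea of compressive shift retrieval [14].

In the overspread regime there are no such common eigenvectors. The features (3) are then windowed samples of the ambiguity function [15], which a time–frequency shift changes only by a phase. The price is that the correlation coefficient is squared.

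**Proposition 1.** *Let $\kappa=\rho$ in the underspread regime and $\kappa=|\rho|^2$ in the overspread regime, so that $|\kappa|^2=\eta$. Given $H=h$, the joint law of the design and $(\xi,\zeta)$ is within $o(1)$ in total variation, uniformly in $h$, of the law under which*

$$
\zeta=\Phi_h\big(\kappa\xi+\sqrt{1-\eta}\,\xi'\big), \tag{5}
$$

*where $\xi,\xi'\sim\mathcal{CN}(0,I_m)$ are independent of each other and of the design.*

*Proof.* With probability $1-O(m^2T/N)$, all the positions used are more than $T+L$ apart. Fix such a design. The pairs $(\xi_i,\zeta_i)$ are then independent.

In the underspread regime, each pair is circular Gaussian with unit variances and

$$
\mathbb E[\zeta_i\xi_i^*]=\rho e^{\jmath\phi_i(h)}+O(L/T+QT/N).
$$

In the overspread regime, condition on the blocks of $x$ and $y$ that start at $n_i'$. The pair is then circular Gaussian. Its variances are $T^{-1}\sum_n|x[n_i'+n]|^2$ and $T^{-1}\sum_n|y[n_i'+n]|^2$, and its cross-covariance is

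$$
\frac{\rho e^{-\jmath\omega_id}}{T}\sum_{n:\ n,\,n-d\in[0,T)}e^{\jmath2\pi f(n_i+n)/N}\,y^*[n_i'+n]\,x[n_i'+n-d].
$$

Each sum has independent terms of bounded variance. The three quantities therefore differ from $1$, $1$ and $|\rho|^2e^{\jmath\phi_i(h)}$ by $O(T^{-1/2}+L/T)$ in mean absolute value.

The target covariance has eigenvalues $1\pm\sqrt\eta>0$. So the total variation for one pair is at most a constant times the mean covariance error, which is polynomially small in $N$. Summing over $m=O(\ln N)$ pairs proves the claim. ∎

Squaring the correlation may look like a defect of the features (3). Section 4 shows that no encoders with subpolynomial budgets avoid this loss.

### 3.2. Algorithmic Complexity

The features take $O(mT)=o(N)$ operations, encoder $i$ takes $O(m2^{k_i})$, and the estimator takes $O(mM)$. For $k_i=O(\log M)$ these costs are polynomial in $N$, although the degree is large at low SNR.

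## 4. Statistical Performance Analysis

**Theorem 1 (Bit cost).** *Assume (1) and (2). Fix $R_1>0$ and let $k_1=\lceil R_1\log_2M\rceil$.*

*(a) If $k_2\le N^{o(1)}$, then every sequence of schemes, even with $\rho$ known, satisfies*

$$\liminf_{N\to\infty}\epsilon\ge1-\eta R_1.$$

*(b) If $R_1>1/\eta$, there are constants $R_2,\lambda$ for which the scheme of Section 3, with $k_2=\lceil R_2\log_2M\rceil$, has $\epsilon\to0$.*

*(c) For a suitable $\lambda$, that scheme also has $\epsilon\to0$ with the equal budgets*

$$R_1=R_2=\frac{5}{2\eta}\Big(1+3\sqrt{\eta/2}\Big)^2\le\frac{25}{\eta}.$$

*(d) Suppose instead that the fusion center holds $y$ uncompressed. In both regimes, every sequence of schemes has $\liminf\epsilon\ge1-|\rho|^2R_1$, and $\epsilon\to0$ is attainable whenever $R_1>|\rho|^{-2}$.*

Part (d) is the architecture of [4] and serves as a benchmark. The main assertion is part (a) in the overspread regime.

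Taking $f_m=0$ or $d_m=0$ in Theorem 1 gives the cost of each parameter alone, and hence the following comparison.

**Corollary 1 (The price of joint estimation).** *Let $\alpha,\beta>0$, and allow sensor 2 a subpolynomial budget. To first order, sensor 1 needs $(1+\mathsf{SNR}^{-1})\log_2L$ bits for the delay alone and $(1+\mathsf{SNR}^{-1})\log_2Q$ bits for the Doppler shift alone. The joint cost is the sum of these in the underspread regime, and $1+\mathsf{SNR}^{-1}$ times the sum in the overspread regime.*

Applying part (a) along subsequences gives a second consequence.

**Corollary 2 (From logarithmic to polynomial communication).** *In the overspread regime, $k_2=O(\log N)$ suffices for $\epsilon\to0$ if $R_1>|\rho|^{-4}$. If $R_1<|\rho|^{-4}$, then $\epsilon\to0$ requires $\liminf(\ln k_2/\ln N)>0$.*

The converse follows from an inequality that uses no time–frequency structure.

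**Theorem 2 (Fourth-power data processing).** *Fix $r\in(0,1)$ and consider a sequence of the following systems, in arbitrary dimensions $p$. The vectors $X,Y\in\mathbb R^p$ are jointly Gaussian and standard, with $\mathbb E[XY^{\mathsf T}]=rI$. The variable $H$ is finite-valued and independent of $(X,Y)$. The orthogonal matrices $O_h$ satisfy*

$$
\mathbb E\,\langle u,O_Hv\rangle^2\le\mu\quad\text{for all unit vectors }u,v. \tag{6}
$$

*Let $U$ be a function of $X$ with at most $e^{K_1}$ values, and $V$ a function of $O_HY$ with at most $e^{K_2}$ values. Suppose that $K_2\ge K_1\to\infty$ and, with $\ell=\ln K_2$,*

$$
\ell\,\ln(2+K_1/\ell)=o\big(\ln(1/\mu)\big),\qquad \mu\to0. \tag{7}
$$

*Then*

$$
I(U;V\mid H)\le\big(r^4+o(1)\big)K_1 .
$$

### 4.1. Proof of Theorem 2

We use three lemmas. The first collects standard properties of Föllmer's drift (see, e.g., [16]). The second is a vector form of the usual low-degree estimate from hypercontractivity [17, Ch. 9]. The third uses matrix entropies in the spirit of Chen and Tropp [18]. Throughout, $B_t$ is a standard Brownian motion in $\mathbb R^p$.

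**Lemma 1.** *Let $G$ be finite-valued and conditionally independent of $(B_t)_{t\le t_*}$ given $B_{t_*}$. For $t<t_*$, let $p_t(j|x)=\mathbb P(G=j\mid B_t=x)$, and define the drift $g_t=\nabla_x\ln p_t(G|B_t)$. Then, for $t<t'<t_*$,*

$$
I(G;B_{t_*})=\tfrac12\int_0^{t_*}\mathbb E|g_u|^2\,du, \tag{8}
$$

$$
g_t=\frac{\mathbb E[B_{t_*}-B_t\mid G,B_t]}{t_*-t}=\mathbb E[g_{t'}\mid G,B_t], \tag{9}
$$

$$
|g_t|^2\le\frac{2}{t_*-t}\ln\frac1{p_t(G|B_t)}. \tag{10}
$$

**Lemma 2.** *Let $X',Y'$ be jointly Gaussian standard vectors with cross-covariance $r'I$, where $0\le r'\le r$. Let $U$ be a function of $X'$ with at most $e^K$ values. Let $w=w(U)$ be a vector with $\mathbb E[ww^{\mathsf T}]\preceq\tau I$. For every integer $D\ge1$ and every $\sigma\in(0,\frac12]$,*

$$
\mathbb E\big|\mathbb E[w\mid Y']\big|^2\le\tau\sigma^{-D}e^{2\sigma K}+r^{2D}\,\mathbb E|w|^2 .
$$

**Lemma 3.** *Let the random vector $v$ be conditionally independent of $(B_t)_{t\le t_*}$ given $B_{t_*}$, with $\mathbb E|v|^4<\infty$ and $\mathbb E[vv^{\mathsf T}]\preceq\delta I$. Let $s\in(0,1)$ and $\tau>e\delta>0$. Put $A=\mathbb E[vv^{\mathsf T}\mid B_{st_*}]$, and let $\Pi$ be the spectral projection of $A$ onto its eigenvalues above $\tau$. Then*

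$$
\mathbb E\operatorname{tr}(\Pi A)\le\frac{s\,\mathbb E\big[|v|^2\ln(1+|v|^2/\delta)\big]+\mathbb E|v|^2}{\ln(\tau/\delta)-1}.
$$

**Proof of Lemma 1.** Discard values of $G$ of probability zero. Each $p_t(j|\cdot)$ is a Gaussian smoothing of $p_{t_*}(j|\cdot)$, so it is positive and smooth, and $p_t(j|B_t)$ is a bounded continuous martingale. Itô's formula for $\sum_jp_t\ln p_t$ gives (8).

Differentiating the Gaussian kernel gives the first equality in (9). The second follows from $\nabla p_t(j|B_t)=\mathbb E[\nabla p_{t'}(j|B_{t'})\mid B_t]$.

Given $(G,B_t)$, the vector $W=(B_{t_*}-B_t)/\sqrt{t_*-t}$ has density at most $1/p_t(G|B_t)$ relative to the standard Gaussian. If $\bar w$ is its conditional mean, Jensen's inequality gives

$$e^{|\bar w|^2}\le\mathbb E[e^{\langle\bar w,W\rangle}\mid G,B_t]\le e^{|\bar w|^2/2}/p_t(G|B_t).$$

This is (10). ∎

**Proof of Lemma 2.** Let $\{\mathrm{He}_\nu\}$ be the orthonormal Hermite basis, with $|\nu|$ the degree. Then

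$$
\mathbb E\big|\mathbb E[w\mid Y']\big|^2=\sum_\nu (r')^{2|\nu|}\big|\mathbb E[w\,\mathrm{He}_\nu(X')]\big|^2 .
$$

The terms with $|\nu|>D$ sum to at most $r^{2D}\mathbb E|w|^2$.

For the other terms, let $p_j=\mathbb P(U=j)$ and $F_j=\mathbb 1\{U=j\}/p_j$. The Hermite coefficients of $F_j$ are $\widehat F_j(\nu)=\mathbb E[\mathrm{He}_\nu(X')\mid U=j]$. Cauchy–Schwarz in each direction gives

$$
\big|\mathbb E[w\,\mathrm{He}_\nu(X')]\big|^2=\big|\mathbb E[w\,\widehat F_U(\nu)]\big|^2\le\tau\,\mathbb E\,\widehat F_U(\nu)^2 .
$$

Nelson's hypercontractive inequality [19] states that $\sum_\nu\sigma^{|\nu|}\widehat F(\nu)^2\le\|F\|_{1+\sigma}^2$. Hence

$$
\sum_{|\nu|\le D}\widehat F_j(\nu)^2\le\sigma^{-D}p_j^{-2\sigma/(1+\sigma)}\le\sigma^{-D}p_j^{-2\sigma}.
$$

Finally, $\mathbb E\,p_U^{-2\sigma}\le(\mathbb E\,p_U^{-1})^{2\sigma}\le e^{2\sigma K}$. ∎

**Proof of Lemma 3.** Let $\psi(x)=(x+\delta)\ln(1+x/\delta)-x$ for $x\ge0$. This function is convex and nonnegative, with $\psi(0)=0$ and

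$$
x\big(\ln(x/\delta)-1\big)\le\psi(x)\le x\ln(1+x/\delta). \tag{11}
$$

Put $A_u=\mathbb E[vv^{\mathsf T}\mid B_u]$, $Z_u=A_u+\delta I$ and $\Psi(u)=\mathbb E\operatorname{tr}\psi(A_u)$. Since $A_u$ is a martingale, $\Psi$ is nondecreasing, and it differs from $\mathbb E\operatorname{tr}(Z_u\ln Z_u)$ by a constant.

We claim that $\Psi$ is midpoint convex. We use the fact that

$$\mathcal D(Z\|Z')=\operatorname{tr}Z(\ln Z-\ln Z')$$

is jointly convex on pairs of positive definite matrices [20]. Take equally spaced $u_0<u_1<u_2$ in $[0,t_*]$, and set $\chi_0=B_{u_0}$, $\chi_1=B_{u_1}-B_{u_0}$ and $\chi_2=B_{u_2}-B_{u_1}$. Write $Z^J=\mathbb E[Z_{t_*}\mid\chi_j,\ j\in J]$. Then

$$
\Psi(u_2)-\Psi(u_1)=\mathbb E\,\mathcal D(Z^{012}\|Z^{01})\overset{\text{(i)}}{\ge}\mathbb E\,\mathcal D(Z^{02}\|Z^{0})\overset{\text{(ii)}}{=}\Psi(u_1)-\Psi(u_0).
$$

Step (i) averages both arguments over $\chi_1$. Step (ii) holds because $Z_{t_*}$ depends only on $B_{t_*}$, so $\chi_1$ and $\chi_2$ can be exchanged.

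Midpoint convexity gives

$$\Psi(st_*)\le(1-s)\Psi(0)+s\Psi(t_*)$$

for dyadic $s$, and monotonicity extends this to all $s$. We bound the three values using (11):

- The eigenvalues of $A_0$ are at most $\delta$, so $\Psi(0)\le\operatorname{tr}A_0=\mathbb E|v|^2$.
- By Jensen's inequality, $\Psi(t_*)\le\mathbb E\,\psi(|v|^2)\le\mathbb E[|v|^2\ln(1+|v|^2/\delta)]$.
- Keeping only the eigenvalues above $\tau$ gives $\Psi(st_*)\ge(\ln(\tau/\delta)-1)\,\mathbb E\operatorname{tr}(\Pi A)$.

The lemma follows. ∎

We now prove Theorem 2. The information in $U$ is the integrated energy of its drift, and we split that drift into three parts. One part lies in a few fixed directions, which the rotation hides from the second encoder. Another is spread over many directions chosen by $U$, and noise destroys it. The third lies in directions that can be predicted from the data. Lemma 3 shows that this prediction costs a second factor $r^2$.

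**Step 1: An integral representation.** Put $s=r^2$ and $K=K_1$. Realize $X=B_1$ and $Y=B_s/r$, with $H$ independent of $B$. For $t<s$, let $a_t$, $b_t$ and $g_t$ be the drifts of $U$, $(H,V)$ and $(U,H,V)$, respectively. The drift $a_t$ is defined for all $t<1$.

The variables $U$ and $H$ are independent, and $U$ and $(H,V)$ are conditionally independent given $B_s$. Therefore

$$
I(U;V\mid H)=I(U;B_s)+I(H,V;B_s)-I(U,H,V;B_s)=\tfrac12\int_0^s\Delta(t)\,dt, \tag{12}
$$

where $\Delta(t)=\mathbb E|a_t|^2+\mathbb E|b_t|^2-\mathbb E|g_t|^2$.

By (9), $\mathbb E[g_t\mid U,B_t]=a_t$ and $\mathbb E[g_t\mid H,V,B_t]=b_t$. Let $\Pi$ be any orthogonal projection that depends only on $B_t$. Expanding $\mathbb E|g_t-b_t-(I-\Pi)a_t|^2\ge0$ gives

$$
\Delta(t)\le\mathbb E|\Pi a_t|^2+2\,\mathbb E\langle b_t,(I-\Pi)a_t\rangle. \tag{13}
$$

Applying (10) to $U$, and to $V$ conditionally on $H$, gives

$$
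\mathbb E|a_t|^2\le\frac{2K}{1-t},\qquad \mathbb E|b_t|^2\le\frac{2K_2}{s-t}. \tag{14}
$$

Also, $\mathbb P\big(\ln(1/p_t(U|B_t))>K+u\big)\le e^{-u}$ for $u\ge0$. So for each fixed $t<1$, (10) shows that $a_t$ has all moments and

$$
\mathbb E\big[|a_t|^2\ln(1+|a_t|^2)\big]=O(K\ln K). \tag{15}
$$

**Step 2: The splitting.** Fix $t\in(0,s)$ and let $t'=t/s\in(t,1)$. Constants in Steps 2–5 may depend on $t$ and $r$ only. Set

$$
\delta=\sqrt\mu,\qquad D=\Big\lceil\frac{\ell}{\ln(1/r)}\Big\rceil,\qquad \sigma=\frac1{2+K/\ell},\qquad \tau=\frac{\sigma^De^{-2\sigma K}}{K_2^2}.
$$

Since $\sigma K\le\ell$, assumption (7) gives

$$
\ln(1/\tau)=o(\ln(1/\delta)),\qquad \ln K\le\ell=o(\ln(1/\delta)). \tag{16}
$$

Let $P$ be the spectral projection of the deterministic matrix $\mathbb E[a_{t'}a_{t'}^{\mathsf T}]$ onto its eigenvalues above $\delta$. Then $\operatorname{tr}P=O(K/\delta)$. The vector $v=(I-P)a_{t'}$ satisfies $\mathbb E[vv^{\mathsf T}]\preceq\delta I$.

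Let $A=\mathbb E[vv^{\mathsf T}\mid B_t]$, and let $\Pi$ be its spectral projection onto eigenvalues above $\tau$. Since $AP=0$, we have $\Pi P=0$. By (9),

$$
a_t=\Pi a_t+Pa_t+w,\qquad w=(I-\Pi)\,\mathbb E[v\mid U,B_t].
$$

**Step 3: The fixed directions.** The process $O_HB$ is a Brownian motion independent of $H$, and $V$ is a fixed function of $O_HB_s$. Hence $b_t=O_H^{\mathsf T}\tilde b_t$, where $\tilde b_t$ is the drift of $V$ relative to $O_HB$ and is independent of $H$.

Applying (6) to an orthonormal basis of the range of $P$ gives $\mathbb E|Pb_t|^2\le\mu\operatorname{tr}(P)\,\mathbb E|b_t|^2$. By Cauchy–Schwarz, (14) and (16),

$$
|\mathbb E\langle b_t,Pa_t\rangle|=O\big(KK_2^{1/2}\mu^{1/4}\big)=o(K). \tag{17}
$$

**Step 4: The spread directions.** By Jensen's inequality,

$$\mathbb E[ww^{\mathsf T}\mid B_t]\preceq(I-\Pi)A(I-\Pi)\preceq\tau I.$$

Conditionally on $B_t$, apply Lemma 2 with

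$$X'=\frac{B_1-B_t}{\sqrt{1-t}},\qquad Y'=\frac{B_s-B_t}{\sqrt{s-t}}.$$

Their correlation is $\sqrt{(s-t)/(1-t)}\le r$. Our choices of $D$ and $\tau$ yield

$$
\mathbb E\big|\mathbb E[w\mid B_t,B_s]\big|^2\le K_2^{-2}\big(1+\mathbb E|a_t|^2\big).
$$

The vector $b_t$ is a function of $(H,B_t,B_s)$, and $H$ is independent of $B$. Therefore

$$
|\mathbb E\langle b_t,w\rangle|=\big|\mathbb E\langle b_t,\mathbb E[w\mid B_t,B_s]\rangle\big|=O\big(\sqrt{K/K_2}\big)=O(1). \tag{18}
$$

**Step 5: The predictable directions.** By (9) and Jensen's inequality,

$$\mathbb E|\Pi a_t|^2\le\mathbb E|\Pi a_{t'}|^2=\mathbb E|\Pi v|^2=\mathbb E\operatorname{tr}(\Pi A).$$

The vector $v$ is a function of $(U,B_{t'})$, and $\tau>e\delta$ eventually by (16). So Lemma 3 applies with $t_*=t'$. Using $\ln(1+|v|^2/\delta)\le\ln(1/\delta)+\ln(1+|a_{t'}|^2)$ and then (14)–(16), we get

$$
\mathbb E|\Pi a_t|^2\le\frac{s\ln(1/\delta)\,\mathbb E|a_{t'}|^2+O(K\ln K)}{(1-o(1))\ln(1/\delta)}=s\,\mathbb E|a_{t/s}|^2+o(K). \tag{19}
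$$

**Step 6: Integration.** Substituting (17)–(19) into (13) shows that, for every $t\in(0,s)$,

$$K^{-1}\big(\Delta(t)-s\,\mathbb E|a_{t/s}|^2\big)_+\to0.$$

Taking $\Pi=I$ in (13) and using (14) shows that this quantity is at most $2/(1-s)$. Dominated convergence in (12), followed by (8), gives

$$
I(U;V\mid H)\le\frac s2\int_0^s\mathbb E|a_{t/s}|^2\,dt+o(K)=s^2I(U;B_1)+o(K)\le(r^4+o(1))K. \qquad∎
$$

### 4.2. Proof of Theorem 1: Converse

Fix the shared and private randomness so that the error probability does not increase. The scheme is then deterministic.

Let $\mathcal N=\{-d_m,\dots,N-1+d_m\}$. For large $N$, we have $|\mathcal N|\le2N$ and $Q\le N$. Define unitary operators on $\mathbb C^{\mathcal N}$ by

$$
(O_hv)[n]=e^{\jmath\theta}e^{\jmath2\pi fn/N}v[n\ominus d],
$$

where $\ominus$ is cyclic subtraction in $\mathcal N$. Let $X,Y\sim\mathcal{CN}(0,I)$ be jointly circular Gaussian with cross-covariance $|\rho|I$.

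Given $H$, the pair $(X|_{[0,N)},O_HY)$ has the law of the observations (1). Indeed, the covariances agree, because $n+d\in\mathcal N$ whenever $0\le n<N$. Taking real and imaginary parts and scaling by $\sqrt2$ puts us in the setting of Theorem 2, with $r=|\rho|$.

The observation $y$ is independent of $H$, and so is $V$. Fano's inequality gives

$$
(1-\epsilon)\ln M-\ln2\le I(H;U,V)=I(H;U\mid V)\le I(U;V\mid H). \tag{20}
$$

The same bound holds with $y$ in place of $V$.

By (9), $\mathbb E|a_t|^2$ is nondecreasing in $t$. So (8) gives the usual inequality

$$I(U;V\mid H)\le I(U;y\mid H)=I(U;Y)\le|\rho|^2K_1.$$

This proves the converse in (d), and part (a) in the underspread regime.

For the overspread regime, take unit vectors $u,v\in\mathbb C^{\mathcal N}$. Each residue modulo $N$ occurs at most twice in $\mathcal N$. Parseval's identity in $f$ therefore gives

$$
\sum_{d,f}|\langle u,O_{(d,f)}v\rangle|^2\le2N\sum_d\sum_{n\in\mathcal N}|u[n]|^2|v[n\ominus d]|^2\le2N.
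$$

Thus (6) holds with $\mu=2N/M=N^{1-\alpha-\beta+o(1)}$.

We may increase $K_2$ to $\max(K_1,K_2)$. Then $K_1=\Theta(\ln N)$ and $\ell=o(\ln N)$, so $\ell\ln(2+K_1/\ell)=o(\ln N)$ and (7) holds. Theorem 2 and (20) now give $\liminf\epsilon\ge1-|\rho|^4R_1$. ∎

### 4.3. Proof of Theorem 1: Achievability

**Lemma 4.** *Let $k_i=\lceil R_i\log_2M\rceil$ and $q=\eta(1-e^{-\lambda R_1})(1-e^{-\lambda R_2})$. The scheme of Section 3 has $\epsilon\to0$ if*

$$
\sqrt\lambda\,(1+3\sqrt q)<\sqrt q. \tag{21}
$$

**Proof of Lemma 4.** Fix $H=h$. By Proposition 1, we may assume (5). Put $c=c_U$ and $\tilde c=\Phi_h^*c'_V$. The pair $(c,\tilde c)$ is independent of the positions and frequencies, and its law is invariant under a common unitary transformation.

For $u$ uniform on the unit sphere of $\mathbb C^m$ and any fixed unit vector $u_0$,

$$
\mathbb P(|\langle u,u_0\rangle|^2\ge x)=(1-x)^{m-1},\qquad 0\le x\le1. \tag{22}
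$$

*The true hypothesis.* Let $\hat\xi=\xi/|\xi|$ and $\hat\zeta=\Phi_h^*\zeta/|\zeta|$. Since $K_i/m\to\lambda R_i$, (22) and the law of large numbers give, in probability,

$$
|\langle c,\hat\xi\rangle|^2\to1-e^{-\lambda R_1},\qquad|\langle\tilde c,\hat\zeta\rangle|^2\to1-e^{-\lambda R_2},\qquad|\langle\hat\xi,\hat\zeta\rangle|^2\to\eta .
$$

Given $(\hat\xi,\hat\zeta)$, the components of $c$ orthogonal to $\hat\xi$ and of $\tilde c$ orthogonal to $\hat\zeta$ are independent and uniformly oriented. They contribute $o(1)$ to $\langle c,\tilde c\rangle$ in probability. Hence the score of $h$ in (4) is $|\langle c,\tilde c\rangle|\to\sqrt q$.

*The false hypotheses.* Let $\tilde c^\perp$ be the component of $\tilde c$ orthogonal to $c$. The score of $h'\ne h$ is at most

$$
|\langle c,\tilde c\rangle|\,\Big|\sum_{i=1}^m|c[i]|^2e^{\jmath(\phi_i(h')-\phi_i(h))}\Big|+|\langle\Phi_h^*\Phi_{h'}c,\tilde c^\perp\rangle|. \tag{23}
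$$

Fix $\lambda'>\lambda$. Given $c$ and the phases, $\tilde c^\perp$ has norm at most one and is uniformly oriented in a space of dimension $m-1$. By (22), the second term exceeds $\sqrt{\lambda'}$ with probability at most $e^{-(m-2)\lambda'}=o(1/M)$.

The phase factors in the first term are independent over $i$ and independent of $c$. Their mean is zero if $d'\ne d$. Otherwise $f'\not\equiv f\pmod N$, and their mean is $O(T/N)$, because $n_i$ is within $T/N$ in total variation of the uniform law modulo $N$.

Since $c$ is uniform on the sphere, $m\sum_i|c[i]|^4\to2$ in probability. Condition on a vector $c$ for which this quantity is $2+o(1)$. By Hoeffding's inequality, the real and imaginary parts of the sum in (23) each deviate from their means by more than $2\sqrt{\lambda'}$ with probability at most $2e^{-m\lambda'(1+o(1))}=o(1/M)$.

By a union bound, w.h.p. all false scores are at most $\sqrt{\lambda'}(1+\sqrt{8q})+o(1)$. For $\lambda'$ close to $\lambda$, (21) makes this smaller than $\sqrt q$. ∎

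**Part (b).** Condition (21) is equivalent to $\lambda<1/9$ and $q(1-3\sqrt\lambda)^2>\lambda$. If $\eta R_1>1$, then for small $\lambda$,

$$\eta(1-e^{-\lambda R_1})(1-3\sqrt\lambda)^2>\lambda.$$

Fix such a $\lambda$ and take $R_2$ large enough.

**Part (c).** Let $q_0=\eta/2$ and $\lambda=q_0/(1+3\sqrt{q_0})^2$. The stated budgets satisfy $\lambda R_i=5/4$. Since $(1-e^{-5/4})^2>1/2$, we have $q>q_0$, and (21) follows.

**Part (d).** Draw $n_1,\dots,n_m$ independently and uniformly from $\{0,\dots,N-1\}$. Sensor 1 uses the features $\xi_i=x[n_i]$ and selects $c=c_U$ as before. The fusion center maximizes $|\langle c,\zeta^{h'}\rangle|/\sqrt m$ over $h'=(d',f')$, where

$$\zeta_i^{h'}=y[n_i+d']e^{-\jmath2\pi f'n_i/N}.$$

With probability $1-O(m^4/N)$, the differences $n_i-n_j$, $i\ne j$, are nonzero and distinct. On this event, $(\xi,\zeta^h)$ has independent Gaussian coordinate pairs with a common correlation of modulus $|\rho|$. For hypotheses with $d'=d$, the proof of Lemma 4 therefore applies with $\tilde c=\zeta^h/|\zeta^h|$ and $q=|\rho|^2(1-e^{-\lambda R_1})$.

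For $d'\ne d$, at most one index $i$ has $n_i+d'-d\in\{n_1,\dots,n_m\}$. It contributes at most $\max_j|y[n_j+d]|/\sqrt m$ to the score. This bound does not depend on $h'$ and tends to zero in probability.

The other coordinates of $\zeta^{h'}$ are independent $\mathcal{CN}(0,1)$ variables, independent of $c$. Their contribution exceeds $\sqrt{\lambda'}$ with probability at most $e^{-m\lambda'}=o(1/M)$. So (21) again suffices, and it holds for small $\lambda$ when $|\rho|^2R_1>1$. ∎

In each case, some fixed design does at least as well as the average, so shared randomness is unnecessary. Part (b) and (20) also show that the constant $r^4$ in Theorem 2 cannot be lowered.

## 5. Numerical Illustration

The table evaluates the thresholds of Theorem 1, in bits sent by sensor 1 per bit of delay–Doppler uncertainty. These are asymptotic limits, not simulation results.

| SNR | $y$ uncompressed, either regime | Both compressed, underspread | Both compressed, overspread |
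|---|---|---|---|
| 10 dB | 1.1 | 1.1 | 1.21 |
| 0 dB | 2 | 2 | 4 |
| −10 dB | 11 | 11 | 121 |

In the underspread regime, $O(\log N)$ bits from sensor 2 are as useful as its whole waveform, to first order. In the overspread regime, no subpolynomial description is.

## 6. Concluding Remarks

For white Gaussian signals and a polynomially growing grid, we determined the first-order cost of delay–Doppler estimation to one sensor when the other has a subpolynomial budget. Extremum encoding attains this cost once it is applied to suitable features. The fourth power arises only when both signals are compressed and the uncertainty is overspread. Theorem 2 uses only the mixing condition (6), so it also applies to other unknown transformations, such as uniformly random rotations or signed permutations.

Several questions remain open. We do not treat the critical line $\alpha+\beta=1$, off-grid parameters or finite sample sizes. For equal budgets, our bounds differ by a factor of at most 25, which tends to $5/2$ at low SNR. It would also be useful to know how the cost falls from $|\rho|^{-4}\log_2M$ to $|\rho|^{-2}\log_2M$ as $k_2$ grows through powers of $N$.
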